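\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,cite}
\renewcommand{\vec}[1]{{\bm{#1}}}
\newcommand{\T}{\mathcal{T}_{\vec\gamma}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{D}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Finite-Precision Constant-Composition Distribution Matchers: Order-Optimal Rate-Loss for Most Compositions and Shorter Mantissas by Scrambling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant-composition distribution matcher (CCDM) of length $n$ that uses arithmetic coding with a $(w+1)$-bit mantissa may have to shorten its input to stay one-to-one. For $2^w\ge n$, Pikus, Xu and Kramer bounded this rate-loss by a sum of order $n2^{-w}\log n$. We give a rounding rule that loses at most $(n-1)\log_2(1+(m-1)2^{-w})$ bits for every composition on $m$ letters. Conversely, for fixed $m$ and all but an arbitrarily small fraction of the compositions, every rounding rule loses at least $cn2^{-w}-5m$ bits, where $c>0$ does not depend on $n$ or $w$. For two letters with frequencies bounded away from zero and $n\le2^w\le n^{O(1)}$, we find the exact asymptotic loss of the original rule, which does contain the factor $\log n$. Finally, for any alphabet with frequencies bounded away from zero, a non-explicit input scrambler gives a one-to-one matcher that loses only $O(n4^{-w}+1)+\log_2n$ bits.
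\end{abstract}

\section{Introduction}
A distribution matcher (DM) turns uniform data bits into symbols that resemble the output of a memoryless source, in such a way that the bits can be recovered. DMs are the shaping component of probabilistic amplitude shaping \cite{BSS}. The standard example is the constant-composition DM (CCDM) \cite{SB}, which is computed by arithmetic coding (AC).

In finite-precision arithmetic (FPA), rounding dilates some AC intervals, and the input must be shortened to keep the DM one-to-one. Ramabadran \cite{Ram} bounded this rate-loss for two letters. Pikus, Xu and Kramer \cite[Theorem~1]{PXK} treated all alphabets by maximizing a product of per-symbol error bounds. For length $n$, a fixed type and a $(w+1)$-bit mantissa with $2^w\ge n$, their bound has order $n2^{-w}\log n$. Later work includes the multiplication-free Log-CCDM \cite{GWA} and an AC scheme for general constraints with registers of about $2\log_2n$ bits \cite{Rya}. Enumerative coders with floating-point weights \cite{Imm,Tom,TER,GWHS} are a different family, for which losses of order $n2^{-w}$ are known to be achievable. All of these are achievability results. Likewise, the negative statement \cite[Corollary~1]{PXK} concerns the input length prescribed by a sufficient condition. We know of no earlier converse that covers arbitrary rounding rules.

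This work improves \cite[Theorem~1]{PXK} in three ways.
\begin{itemize}
\item A simple change of the rounding removes the factor $\log n$ and the condition $2^w\ge n$. Our main result is the converse: up to an additive constant, the resulting order $n2^{-w}$ is optimal for most compositions on a fixed alphabet. The converse also covers floating-point enumerative coding.
\item For two letters with frequencies bounded away from zero and $n\le 2^w\le n^{O(1)}$, the true loss of the algorithm in \cite{Ram,PXK} is asymptotically $1/(4\ln2)$ times the bound in \cite{PXK}. A better analysis alone therefore cannot remove the logarithm.
\item If all frequencies are bounded away from zero, only few inputs cause a loss of this size. Avoiding them by scrambling replaces $n2^{-w}$ by $n4^{-w}$, at an extra cost of $\log_2n+O(1)$ bits. The scrambler comes from a probabilistic argument.
\end{itemize}

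Sec.~\ref{s:dm} and Sec.~\ref{s:fpa} define the CCDM and its FPA versions. Sec.~\ref{s:disc} bounds the interval widths, Sec.~\ref{s:main} states the theorems, and Sec.~\ref{s:res} evaluates them. The longer proofs are in the appendices.

Vectors are bold, $l(\vec s)$ is the length of a sequence, and $\lambda$ is the empty sequence. We write $\vec e_j$ for the $j$-th unit vector, $|\vec x|=\sum_jx_j$ and $\vec q^{\vec x}=\prod_jq_j^{x_j}$. Entropy $\mathbb H$ and divergence $\KL$ are in bits.

\section{Arithmetic Coding Based Distribution Matching}\label{s:dm}
Let $\mathcal A=\{a_1,\dots,a_m\}$ with $m\ge2$. The composition $\gamma(\vec s)$ of a sequence lists how often each letter occurs in it. Fix $\vec\gamma=[n_1,\dots,n_m]$ with $|\vec\gamma|=n$ and put $\vec p=\vec\gamma/n$. Let $\T$ be the set of sequences with composition $\vec\gamma$, and let $P(\vec s)$ be the probability that a uniform element of $\T$ starts with $\vec s$. After a prefix $\vec s$ there remain $t=n-l(\vec s)$ positions and the counts $\vec r=\vec\gamma-\gamma(\vec s)$. Under $P$, the next letter is $a_j$ with probability $r_j/t$.

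AC assigns an interval of width $y(\vec s)$ to each prefix. The empty prefix gets $[0,1)$, and the half-open intervals of $\vec sa_1,\dots,\vec sa_m$ partition that of $\vec s$. A $k$-bit input, read as an integer $u$, is mapped to the codeword whose interval contains $u2^{-k}$. Exact arithmetic gives $y=P$ and allows $k=\lfloor\log_2|\T|\rfloor$. For a one-to-one CCDM with uniform input, output $\vec{\tilde A}$ and target distribution $P_A$, we have
\begin{equation}
\tfrac1n\KL(P_{\vec{\tilde A}}\|P_A^n)=\mathbb H(\vec p)-\tfrac kn+\KL(\vec p\|P_A).\label{eq:div}
\end{equation}

\section{Finite-Precision Arithmetic Implementation}\label{s:fpa}
A number has \emph{precision} $w\ge1$ if it is zero or equals $\hat y2^{-L}$ with integers $L$ and $2^w\le\hat y<2^{w+1}$. As in \cite{PXK}, $w$ limits the mantissa $\hat y$, while the counters $\vec r$ and $t$ are exact.

\begin{definition}[Rounding rule]
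For each prefix with $y(\vec s)=\hat y2^{-L}>0$ and $t\geq1$, a rounding rule chooses integers $0=B_0\le\dots\le B_m=\hat y$ such that $b_j=B_j-B_{j-1}$ is zero whenever $r_j=0$. It then sets $y(\vec sa_j)=b_j2^{-L}$. The choice may depend on all of $\vec s$.
\end{definition}

Intervals of width zero are allowed, since their codewords are never produced. The rule of \cite{Ram,PXK} is \emph{nearest rounding},
\begin{equation}
B_j=\Big\lfloor\hat y\,\frac{r_1+\dots+r_j}{t}+\frac12\Big\rfloor.\label{eq:near}
\end{equation}
We propose \emph{capped rounding},
\begin{equation}
B_j=\min\Big\{\hat y,\ \sum_{i\le j}\Big\lfloor\frac{(\hat y+m-1)r_i}{t}\Big\rfloor\Big\}.\label{eq:cap}
\end{equation}
For $j=m$ the sum exceeds $\hat y-1$, so $B_m=\hat y$ as required. Inflating all quotas and rounding down is the idea of Jefferson's apportionment method \cite{BY}. Steering the rounding surplus to likely symbols is also known in data compression \cite{MNW}.

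Our main converse holds for a larger class, in which intervals may overlap as in \cite{MLT}.

\begin{definition}[FPA CCDM and its rate-loss]\label{d:fpa}
An FPA CCDM assigns a number $y(\vec s)$ of precision $w$ to every sequence of length at most $n$, such that $y(\lambda)>0$, $y(\vec c)=0$ for $\vec c\in\mathcal A^n\setminus\T$, and
\begin{equation}
y(\vec s)\le\sum_jy(\vec sa_j)\quad\text{for }l(\vec s)<n.\label{eq:cover}
\end{equation}
Its rate-loss is
\begin{equation}
\Delta=\log_2\Big(|\T|\max_{\vec c\in\T}\frac{y(\vec c)}{y(\lambda)}\Big)\ge0.
\end{equation}
\end{definition}

Every rounding rule defines an FPA CCDM. It is one-to-one if $k\le\log_2|\T|-\Delta$. It is not one-to-one if $k\ge\log_2|\T|-\Delta+1$, because the longest interval then contains two input points. Thus $\Delta$ determines the largest input length to within one bit. Definition~\ref{d:fpa} also includes Log-CCDM \cite[eq.~(12)]{GWA} and enumerative coding with floating-point weights, where $y(\vec c)=1$ on $\T$ and $y(\lambda)$ counts the messages.

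\section{Bounding the Discrepancy}\label{s:disc}
Emitting $a_j$ multiplies $y/P$ by $b_jt/(\hat yr_j)$. For the two rules above,
\begin{align}
\Big|\frac{b_jt}{\hat yr_j}-1\Big|&\le2^{-w}\frac t{r_j}&&\text{(nearest rounding)},\label{eq:stepnear}\\
\frac{b_jt}{\hat yr_j}-1&\le(m-1)2^{-w}&&\text{(capped rounding)}.\label{eq:stepcap}
\end{align}
Theorem~1 of \cite{PXK} finds the worst codeword for the bound (\ref{eq:stepnear}). For $n_1\le\dots\le n_m$ and $2^w\ge n$ it gives
\begin{equation}
\Delta\le\Delta k=\sum_{j=1}^m\sum_{r=1}^{n_j}\log_2\Big(1+2^{-w}\frac{r+n_{j+1}+\dots+n_m}{r}\Big).\label{eq:old}
\end{equation}
The harmonic sums in (\ref{eq:old}) produce the factor $\log n$. They come from letters that are nearly used up, and (\ref{eq:stepcap}) is insensitive to such letters.

For lower bounds we compare $y$ with a memoryless source $\vec q$ of our choice.

\begin{lemma}[Change of measure]\label{l:change}
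Let all $n_j\ge1$, and let $\vec q$ be a distribution with $q_j\ge p_j/2$ for all $j$. For every FPA CCDM and every $\vec s$ with $l(\vec s)\le n/2$,
\[
\log_2\frac{y(\vec s)}{y(\lambda)\,\vec q^{\gamma(\vec s)}}\le\Delta+n\KL(\vec p\|\vec q)+4m.
\]
\end{lemma}
\begin{proof}
Iterating (\ref{eq:cover}) gives $y(\vec s)\le2^\Delta y(\lambda)P(\vec s)$, so we may assume $P(\vec s)>0$. Let $M_t$ be the multinomial law of $t$ draws from $\vec q$. Then $P(\vec s)=\vec q^{\gamma(\vec s)}M_t(\vec r)/M_n(\vec\gamma)$. With $\pi_x(i)=e^{-x}x^i/i!$ we have
\[
M_t(\vec r)=\frac{\prod_j\pi_{tq_j}(r_j)}{\pi_t(t)},\qquad
M_n(\vec\gamma)=2^{-n\KL(\vec p\|\vec q)}\frac{\prod_j\pi_{n_j}(n_j)}{\pi_n(n)}.
\]
Stirling's bounds give $\pi_x(i)\le x^{-1/2}$ and, for $i\geq1$, $\pi_i(i)\ge1/(e\sqrt i)$. Since $t\le n$ and $n_j\le4tq_j$, the ratio $M_t(\vec r)/M_n(\vec\gamma)$ is at most $2^{n\KL(\vec p\|\vec q)}e^{m+1}2^m$. Finally, $e^{m+1}2^m\le2^{4m}$.
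\end{proof}

\section{Efficient Implementation of the CCDM and Its Limits}\label{s:main}

\begin{theorem}[Optimal order of the rate-loss]\label{t:main}\leavevmode
\begin{enumerate}
\item For every composition and every $w$, capped rounding has
\[\Delta\le(n-1)\log_2\big(1+(m-1)2^{-w}\big).\]
\item For every $m\ge2$ and $\delta>0$ there is $c>0$ with the following property. For all $n$ and $w$, and for all but a fraction $\delta$ of the compositions of length $n$, every FPA CCDM has
\[\Delta\ge c\,n2^{-w}-5m.\]
\item If $\vec\gamma=[n/m,\dots,n/m]$ and $2^w\ge m$, every rounding rule has
\[\Delta\ge\tfrac1{60}\,mn2^{-w}-5m.\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

Part 3 shows that the linear dependence on $m$ in part 1 is needed for rounding rules. Part 2 is the difficult one, because a rule may steer the mantissa toward values that split almost exactly. We show that there are too few such values for a long codeword to stay among them. No statistical model of the rounding errors is assumed.

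\begin{theorem}[Exact rate-loss of binary nearest rounding]\label{t:near}
Fix $\beta>0$ and $C>1$. Let $m=2$, $\beta n\le n_1\le n_2$ and $n\le2^w\le n^C$. As $n\to\infty$, nearest rounding has
\[
\Delta=\Big(\frac1{4\ln2}+o(1)\Big)2^{-w}n_2\log_2n=\Big(\frac1{4\ln2}+o(1)\Big)\Delta k.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:near}.\end{proof}

One can pass the limit of Theorem~\ref{t:main} by not using all input points. Call an input \emph{bad} if it shares its codeword with another input. This can be tested by encoding the input and its two neighbors. Following guided scrambling \cite{FGKM}, a \emph{scrambled CCDM} has $2^\ell$ masks $\vec m_i\in\{0,1\}^k$, indexed by $i\in\{0,1\}^\ell$. It encodes the data $\vec u$ by finding an $i$ such that $(i,\vec u\oplus\vec m_i)$ is not bad for a CCDM with $k+\ell$ input bits, and sends the codeword of that input. If such an $i$ always exists, the receiver recovers $i$ and hence $\vec u$.

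\begin{theorem}[Halving the mantissa]\label{t:half}
For every $\beta>0$ there are $C,C'$ such that the following holds for nearest rounding, every $w$ and every composition with all $n_j\ge\beta n$.
\begin{enumerate}
\item For $x\ge1$, at most a fraction $e^{-x}$ of the inputs is bad if
\[k\le\log_2|\T|-C\big(n4^{-w}+2^{-w}\sqrt{nx}+w2^{-w}x\big).\]
\item There is a one-to-one scrambled CCDM with
\[k\ge\log_2|\T|-C'(n4^{-w}+1)-\log_2n.\]
\end{enumerate}
The order $n4^{-w}$ in part 1 cannot be lowered in general. If $m=2$ and $p_1=\frac12+2^{-w-3}$, then every rounding rule for which at most a quarter of the inputs is bad has
\begin{equation}
k\le\log_2|\T|-\tfrac1{64}n4^{-w}+\log_2(n+1)+3.\label{eq:halfconv}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{a:half}.\end{proof}

\begin{corollary}[Divergence at fixed precision]\label{c:div}
Fix $w$ and a target $P_A$ with full support, and let $\vec p\to P_A$ as $n\to\infty$. There are one-to-one matchers for which $\limsup\frac1n\KL(P_{\vec{\tilde A}}\|P_A^n)$ is at most
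\begin{enumerate}
\item $\log_2(1+(m-1)2^{-w})$ with capped rounding,
\item $C'4^{-w}$ with scrambling, where $C'$ depends only on $P_A$.
\end{enumerate}
\end{corollary}
\begin{proof}
Insert part 1 of Theorem~\ref{t:main} or part 2 of Theorem~\ref{t:half} into (\ref{eq:div}), and use $\frac1n\log_2|\T|\to\mathbb H(P_A)$.
\end{proof}

For large $w$, the second value lies below the floor $\log_2(1+2^{-w})$ that \cite[Corollary~1]{PXK} gives for the design in that paper.

\section{Results}\label{s:res}
\subsection{Constant-Weight Codes}
For balanced binary codes and $w=14$, a loss below one bit is guaranteed up to $n\approx2390$ by \cite{Ram} and up to $n\approx4440$ by \cite{PXK}. With capped rounding, Theorem~\ref{t:main} guarantees it for all $n\le11356$ and all weights.

\subsection{Required Precision}
Fix the alphabet and let $n$ grow. Capped rounding has bounded loss with $w=\log_2n+O(1)$, and for most compositions no FPA CCDM achieves this with fewer than $\log_2n-O(1)$ bits. In the setting of Theorem~\ref{t:near}, nearest rounding needs $\log_2n+\log_2\log_2n-O(1)$ bits.

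Now let $w=\frac12\log_2n+O(1)$. For most compositions every FPA CCDM then loses $\Omega(\sqrt n)$ bits. If the frequencies are bounded away from zero, the unmodified algorithm of \cite{PXK} loses $O(1)$ bits at any fixed positive failure probability, and the scrambled CCDM loses at most $\log_2n+O(1)$ bits with no failures. The latter stores $O(n)$ masks of $O(n)$ bits each. It shows what the mantissa length permits, and we do not claim that it saves memory.

\section{Conclusions}
For most compositions on a fixed alphabet, the best FPA CCDM has a rate-loss of order $n2^{-w}$, up to an additive constant, and capped rounding attains this order. Two questions remain open: whether the converse holds for every composition with frequencies bounded away from zero, and whether the masks can be made explicit at the same loss.

\appendices
\section{Proof of Theorem~\ref{t:main}}\label{a:main}
Part 2 needs two lemmas. Fix $m$ and $\delta$, and put $d=m-1$, $\delta'=\delta/(4\,d!)$ and $\kappa=1/(16(m+1))$. Constants, including those in $O(\cdot)$, depend only on $m$ and $\delta$. We choose constants $\beta,\alpha,\alpha',\epsilon$ in this order, where $\alpha,\alpha'\ge3$ are integers, and then take $w$ large. Set
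\[
D=\lceil(3w)^{1/m}\rceil,\quad W=\alpha D,\quad H=\alpha'D,\quad G=\lfloor w/W\rfloor,\quad T=w^4,\quad J=\lceil2^{3\kappa w}\rceil.
\]
Identify a distribution $\vec q$ with $(q_1,\dots,q_d)\in[0,1]^d$, and use Lebesgue measure on this cube. Let $\mathcal F$ be the set of nonzero integer polynomials in $d$ variables that have degree below $D$ in each variable and coefficients of modulus at most $2^D$. An index $i\in\{1,\dots,G\}$ is \emph{served} at $\vec q$ if some $\Phi\in\mathcal F$ satisfies
\begin{equation}
2^{-(i+1)W}\le|\Phi(\vec q)|\le2^{-iW}.\label{eq:served}
\end{equation}
Call $\vec q$ \emph{regular} if
\begin{itemize}
\item[(R1)] $q_j\ge\beta$ and $|q_i-q_j|\ge\beta$ for all $i\ne j$;
\item[(R2)] at most $\kappa G$ indices are not served at $\vec q$;
\item[(R3)] $\dist(\log_2\vec q^{\vec v},\mathbb Z)>2^{-w/2}$ for all $\vec v\in\mathbb Z^m$ with $0<\|\vec v\|_\infty\le JT$.
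\end{itemize}

\begin{lemma}[Most distributions are regular]\label{l:reg}
For suitable $\beta,\alpha$ and large $w$, the irregular distributions have measure at most $3\delta'$.
\end{lemma}
\begin{proof}
For small $\beta$, (R1) fails on a set of measure at most $\delta'$.

For (R2) we use a covering argument in the style of \cite{KM}, together with the Remez inequality of Brudnyi and Ganzburg \cite{BG}. The latter states that if $V\subset\mathbb R^d$ is a convex body, $E\subseteq V$ has positive measure, and $\Phi$ has total degree at most $N$, then
\begin{equation}
\sup_V|\Phi|\le(4d\,|V|/|E|)^N\sup_E|\Phi|.\label{eq:remez}
\end{equation}
Fix $i$ and a point $\vec\xi\in[0,1]^d$. More than $2^{D^m}\ge2^{3w}$ polynomials of the allowed degrees have coefficients in $\{0,\dots,2^D\}$, and their values at $\vec\xi$ lie in $[0,D^d2^D]$. Hence the difference of two of them is a $\Phi\in\mathcal F$ with $|\Phi(\vec\xi)|<2^{-w}\le2^{-iW}$.

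On an interval of length $4$, the maximal modulus of a polynomial is at least the modulus of its leading coefficient, by Chebyshev's theorem. Induction on the variables then shows that $\sup|\Phi|\ge1$ on every cube of side $4$. By continuity there is a cube $V_{\vec\xi}$, centered at $\vec\xi$ and of side at most $4$, on which $\sup|\Phi|=2^{-iW}$. At any point of $V_{\vec\xi}$ where $i$ is not served, $|\Phi|<2^{-(i+1)W}$. By (\ref{eq:remez}) with $N=dD$, such points fill at most a fraction $4d\,2^{-\alpha/d}$ of $V_{\vec\xi}$.

Shrink each $V_{\vec\xi}$ about its center by the factor $5$. Vitali's covering lemma gives disjoint shrunken cubes whose originals cover $[0,1]^d$. The shrunken cubes lie in $[-1,2]^d$. So $i$ is unserved on a set of measure at most $15^d\,4d\,2^{-\alpha/d}$, which is below $\kappa\delta'$ for large $\alpha$. By Markov's inequality, (R2) fails on a set of measure at most $\delta'$.

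For (R3), restrict to the region where all $q_j\ge\beta$. Fix $\vec v$ and indices $i\ne j$ with $v_i\ne0$. Consider a segment on which $q_i=x$, $q_j=\sigma-x$ and the other entries are constant. On it, the derivative of $\log_2\vec q^{\vec v}$ has modulus at least $|v_i\sigma-(v_i+v_j)x|$. This is at least $2^{-w/4}$ outside one interval of length $2\cdot2^{-w/4}$. On the at most two remaining intervals, the function is monotone and its range has length $O(JT)$. So $\vec v$ violates (R3) on a set of length $O(JT2^{-w/4})$. Integrating over the segments and summing over $\vec v$ gives the measure $O((JT)^{m+1}2^{-w/4})$. This tends to zero, since $3\kappa(m+1)=3/16$.
\end{proof}

Let $\B=\{-H,\dots,H\}^m$ and $\B'=\{-H,\dots,H-1\}^m$, so that $|\B|=O(w)$. A \emph{patch} for $\vec q$ is a function $g$ from $\B$ to the numbers of precision $w$ such that $2^w\le g(\vec0)<2^{w+1}$,
\begin{equation}
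|g(\vec v)/\vec q^{\vec v}-g(\vec0)|\le4w^6\quad\text{on }\B,\label{eq:flat}
\end{equation}
and the defects $\partial g(\vec v)=\sum_jg(\vec v+\vec e_j)-g(\vec v)$ satisfy
\begin{equation}
\partial g\ge0\ \text{ on }\B',\qquad\sum_{\vec v\in\B'}\partial g(\vec v)/\vec q^{\vec v}\le8\epsilon|\B|.\label{eq:sparse}
\end{equation}

\begin{lemma}[Few mantissas occur in patches]\label{l:patch}
For suitable $\alpha'$ and $\epsilon\in(0,\frac14)$, large $w$ and regular $\vec q$, the integer $g(\vec0)$ takes at most $2^{2\kappa w+3W+1}$ values over all patches $g$ for $\vec q$.
\end{lemma}
\begin{proof}
Choose $\alpha'$ so that $(1+\beta)^{H-D}\beta^{mD}\ge2^{4W+2}$.

\emph{Counting the defects.} By (\ref{eq:flat}) we have $g(\vec v)\ge2^{w-1}\vec q^{\vec v}$. Since $g(\vec v)$ has precision $w$, it is an integer multiple of
\[u(\vec v)=2^{\lfloor\log_2\vec q^{\vec v}\rfloor-1}>\vec q^{\vec v}/4.\]
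So $\partial g(\vec v)$ is a multiple of $\min_ju(\vec v+\vec e_j)>\beta\vec q^{\vec v}/4$. By (\ref{eq:sparse}), the multipliers are nonnegative integers with sum at most $Z=\lfloor32\epsilon|\B|/\beta\rfloor$. Hence there are at most $\binom{|\B|+Z}{Z}$ possible functions $\partial g$. As $|\B|=O(w)$, this is at most $2^{\kappa w}$ for small $\epsilon$.

\emph{Patches with equal defects.} Let $z$ be the difference of two patches with the same defects, and let $q_a$ be the smallest entry of $\vec q$. For $\|\vec v\|_\infty<H$, the equation $\partial z(\vec v-\vec e_a)=0$ reads
\[z(\vec v)=z(\vec v-\vec e_a)-\sum_{j\ne a}z(\vec v-\vec e_a+\vec e_j).\]
Each argument $\vec v'$ on the right satisfies $\|\vec v'-\vec v\|_\infty\le1$ and, by (R1), $\vec q^{\vec v'}\ge(1+\beta)\vec q^{\vec v}$. Start from $\vec v\in\{0,\dots,D-1\}^m$ and substitute $H-D$ times. This writes $z(\vec v)$ as an integer combination of values $z(\vec v')$ with $u(\vec v')\ge2^{4W}$. Therefore $z(\vec v)$ is a multiple of $2^{4W}$.

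Let $i$ be served by $\Phi$, and write $\Phi(\vec q)=\sum\phi_{\vec v}\vec q^{\vec v}$ with $v_m=0$. Then $\sum\phi_{\vec v}z(\vec v)$ is a multiple of $2^{4W}$. By (\ref{eq:flat}), it differs from $z(\vec0)\Phi(\vec q)$ by at most $8w^6D^d2^D<2^W$. So $|z(\vec0)\Phi(\vec q)|$ cannot lie in $[2^W,2^{3W}]$. With (\ref{eq:served}) this gives
\begin{equation}
|z(\vec0)|\notin[2^{(i+2)W},2^{(i+3)W}].\label{eq:gap}
\end{equation}

\emph{Counting the mantissas.} Fix the defects, and let $N_i$ be the largest number of values $g(\vec0)$ in a closed interval of length $2^{iW}$. We have $N_3\le2^{3W+1}$ and $N_{i+3}\le2^WN_{i+2}$. If $i$ is served, (\ref{eq:gap}) improves this to $N_{i+3}\le N_{i+2}$. By (R2), $N_{G+3}\le2^{3W+1+\kappa w}$. This counts all values, because $(G+3)W\ge w$. Multiplying by $2^{\kappa w}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of part 1]
Apply (\ref{eq:stepcap}) to the first $n-1$ symbols. The last symbol is forced and changes neither $y$ nor $P$.
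\end{proof}

\begin{proof}[Proof of part 2]
First let $w$ be large, $n\ge2^w$ and $\vec q$ regular. Consider any FPA CCDM. For an integer vector $\vec x\ge\vec0$ with $|\vec x|\le n$, put
\[K(\vec x)=\max\{y(\vec s):\gamma(\vec s)=\vec x\},\qquad h(\vec x)=K(\vec x)/\vec q^{\vec x}.\]
The values of $K$ have precision $w$. For $|\vec x|<n$, (\ref{eq:cover}) gives
\begin{equation}
h(\vec x)\le\sum_jq_jh(\vec x+\vec e_j).\label{eq:sub}
\end{equation}
Let $\vec x_0=\vec0$. As long as $(i+1)T\le n$, let $\vec x_{i+1}$ maximize $h$ among the $\vec x\ge\vec x_i$ with $|\vec x|=(i+1)T$. By (\ref{eq:sub}), $h(\vec x)\le h(\vec x_{i+1})$ for all $\vec x\ge\vec x_i$ with $|\vec x|\le(i+1)T$. Define the gains
\[\Gamma_i=2^w\ln\big(h(\vec x_{i+1})/h(\vec x_i)\big)\ge0.\]
We claim that any $J$ consecutive gains sum to at least $\epsilon JT/2$. Suppose that some $J$ consecutive gains do not. Then more than $J/2$ of them satisfy $\Gamma_i\le\epsilon T$.

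\emph{A small gain yields a patch.} Fix such an $i$. For $\vec x\ge\vec0$ define
\begin{align*}
f(\vec x)&=2^w\big(1-h(\vec x_i+\vec x)/h(\vec x_{i+1})\big),&&|\vec x|\le T,\\
\eta(\vec x)&=f(\vec x)-\sum_jq_jf(\vec x+\vec e_j),&&|\vec x|<T.
\end{align*}
Both functions are nonnegative, and $f(\vec0)\le\Gamma_i\le\epsilon T$. Let $\vec X_t$ be the composition of $t$ independent draws from $\vec q$. Then $\E f(\vec X_t)-\E f(\vec X_{t+1})=\E\eta(\vec X_t)$. Put $\vec X=\vec X_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,T-1\}$. Telescoping and Markov's inequality give
\[\E\eta(\vec X)\le\epsilon,\qquad\Pr[f(\vec X)>w^6]\le\epsilon w^{-2}.\]
Define $\psi$ on $\mathbb Z^m$ as follows. If $\vec x\ge\vec0$, $|\vec x|<T$ and $f(\vec x)\le w^6$, let $\psi(\vec x)=\min\{\eta(\vec x),|\B|\}$. Otherwise let $\psi(\vec x)=|\B|$. Then $\E\psi(\vec X)\le\epsilon+O(1/w)$.

The law of $\vec X$ is almost shift invariant. Indeed,
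\[\Pr[\vec X_t+\vec e_j=\vec x]=\frac{x_j}{(t+1)q_j}\Pr[\vec X_{t+1}=\vec x].\]
By the variance of the binomial law, these two laws have total variation distance at most $((t+1)\beta)^{-1/2}$. The laws of $\vec X_{\tau+1}$ and $\vec X_\tau$ have distance at most $1/T$. So $\vec X+\vec e_j$ is within $O(T^{-1/2})$ of $\vec X$. By the triangle inequality, $\vec X+\vec v$ is within $O(HT^{-1/2})=O(w^{-3/2})$ of $\vec X$ for all $\vec v\in\B$. Since $\psi=O(w)$, we get $\E\psi(\vec X+\vec v)\le2\epsilon$. Hence some $\vec x$ satisfies
\[\sum_{\vec v\in\B}\psi(\vec x+\vec v)\le2\epsilon|\B|<|\B|.\]
On the whole box $\vec x+\B$, the functions $f$ and $\eta$ are then defined, $f\le w^6$, and $\psi=\eta$.

Put $\vec o_i=\vec x_i+\vec x$ and $g_i(\vec v)=2^LK(\vec o_i+\vec v)$, with the integer $L$ chosen so that $2^w\le g_i(\vec0)<2^{w+1}$. For a constant $\Lambda\le2^{w+2}$ we have
\[g_i(\vec v)=\Lambda\vec q^{\vec v}\big(1-2^{-w}f(\vec x+\vec v)\big),\qquad\partial g_i(\vec v)=\Lambda2^{-w}\vec q^{\vec v}\eta(\vec x+\vec v).\]
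So (\ref{eq:flat}) and (\ref{eq:sparse}) hold, and $g_i$ is a patch.

\emph{Two patches share a mantissa.} Since $W=O(\sqrt w)$, we have $J/2>2^{2\kappa w+3W+1}$. By Lemma~\ref{l:patch}, $g_i(\vec0)=g_{i'}(\vec0)$ for two of our indices $i\ne i'$. Put $\vec v=\vec o_i-\vec o_{i'}$. Then $\vec v\ne\vec0$, because $iT\le|\vec o_i|<(i+1)T$ and likewise for $i'$. If $i_0$ is the first of the $J$ indices, both centers lie in $\vec x_{i_0}+[0,JT]^m$, so $\|\vec v\|_\infty\le JT$. The number
\[K(\vec o_i)/K(\vec o_{i'})=\vec q^{\vec v}\,h(\vec o_i)/h(\vec o_{i'})\]
is a power of two, while
\[\big|\ln\big(h(\vec o_i)/h(\vec o_{i'})\big)\big|\le2^{-w}(\epsilon JT/2+2w^6)=o(2^{-w/2}).\]
This contradicts (R3) and proves the claim.

Take $i=J\lfloor n/(2JT)\rfloor$. Since $n\ge2^w\ge2JT$, we have $n/4\le iT\le n/2$. The claim gives
\begin{equation}
\log_2\big(h(\vec x_i)/h(\vec0)\big)\ge\epsilon n2^{-w}/8.\label{eq:gain}
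\end{equation}

\emph{From distributions to compositions.} To each composition with all $n_j\ge m$, attach the cell $\prod_{j\le d}[p_j,p_j+1/n)$. These cells are disjoint sets of distributions of measure $n^{-d}$. By Lemma~\ref{l:reg}, at most $3\delta'n^d$ of them contain no regular point. The compositions with some $n_j<m$ number $O(n^{d-1})\le\delta'n^d$. There are at least $n^d/d!$ compositions, so all but a fraction $\delta$ have a regular $\vec q$ in their cell.

For this $\vec q$ we have $|p_j-q_j|\le m/n$ and $q_j\ge\beta$. Hence $q_j\ge p_j/2$ and $n\KL(\vec p\|\vec q)=O(1/n)\le1$. Lemma~\ref{l:change} and (\ref{eq:gain}) yield $\Delta\ge\epsilon n2^{-w}/8-5m$.

This bound is trivial for $n<2^w$, so it holds for all $n$ once $w$ is at least some $w_0$. A number of precision $w<w_0$ also has precision $w_0$. Thus $c=2^{-w_0}\epsilon/8$ works for all $w$.
\end{proof}

\begin{proof}[Proof of part 3]
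Let $m'=\lfloor m/2\rfloor$ and $x=m2^{-w}\le1$. Obtain $\vec q$ from the uniform distribution by subtracting $2^{-w-4}$ from the first $m'$ entries and adding $2^{-w-4}$ to the next $m'$. Then $q_j\ge p_j/2$ and
\[\KL(\vec p\|\vec q)\le-\tfrac12\log_2(1-x^2/256)\le x/300.\]

Every split of a mantissa $\hat y$ has an index with $b_j\ge\hat yq_j+\frac1{16}$. Suppose not. As $\frac1{16}\le\hat y2^{-w-4}<\frac18$, we get $b_j<\hat y/m$ for $j\le m'$, and $b^*=\max_jb_j<\hat y/m+\frac3{16}$. Since $b^*\ge\hat y/m$, the first $m'$ shares are at most $b^*-1$. Hence $\hat y\le mb^*-m'<\hat y+\frac{3m}{16}-\frac m3$, which is impossible.

Emitting the letter with this index multiplies $y(\vec s)/\vec q^{\gamma(\vec s)}$ by at least $1+1/(16\hat yq_j)\ge1+x/34\ge2^{x/25}$. Do so $\lfloor n/2\rfloor$ times. Lemma~\ref{l:change} gives
\[\Delta\ge(n-1)x/50-nx/300-4m\ge nx/60-5m.\qedhere\]
\end{proof}

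\section{Proof of Theorem~\ref{t:near}}\label{a:near}
Consider a step that emits a letter with remaining count $r$ while the other letter has count $R$. Write $\hat y=2^{w+\theta}$ with $0\le\theta<1$. The step multiplies $y/P$ by $1+\varepsilon(r+R)/(r\hat y)$, where the rounding error satisfies $|\varepsilon|\le\frac12$. Since $\hat y\ge n$, this factor is within $1/(2r)$ of $1$.

Steps with $r>R$ change $\ln(y/P)$ by $O(2^{-w})$ each. Steps with $r\le R$ are exactly those that lower the smaller count, so there is one for each $r=n_1,\dots,1$. Denote its parameters by $\varepsilon_r,\theta_r,R_r$. The numbers $R_r\le n_2$ are nondecreasing in $r$. Using $\ln(1+z)=z+O(z^2)$, we obtain for every codeword
\begin{equation}
2^w\ln\big(|\T|\,y(\vec c)\big)=\sum_{r=1}^{n_1}\varepsilon_r2^{-\theta_r}\frac{R_r}r+O(n).\label{eq:sum}
\end{equation}
Fix a small $\zeta>0$ and let $\mathcal R$ be the set of integers in $[n^\zeta,n^{1-\zeta}]$. For large $n$, the terms outside $\mathcal R$ contribute $O(\zeta n\ln n)$.

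\begin{lemma}[The mantissa cannot be steered]\label{l:equi}
Uniformly over all codewords,
\[\sum_{r\in\mathcal R}\Big(2^{-\theta_r}-\frac1{2\ln2}\Big)\frac{R_r}r=o(n\ln n).\]
\end{lemma}
\begin{proof}
Split $\mathcal R$ into dyadic blocks $[M,2M)$. Each contributes $O(n)$. We may discard the incomplete blocks, and the at most $\sqrt{\ln n}$ blocks on which $R_r$ varies by more than $n/\sqrt{\ln n}$. Of the other blocks, those with $R_M\le n/(\ln n)^{1/4}$ contribute $o(n)$ each.

On a remaining block, $R_r=(1+o(1))R_M$ and $M/R_M=o(1)$. Step $r$ multiplies the width by $(1+o(1))r/R_M$. Before step $r-1$ there are $R_r-R_{r-1}$ further steps, each with a factor $1+O(M/R_M)$. Therefore, within the block,
\[\theta_{r-1}-\theta_r\equiv\log_2(r/R_M)+\omega_r\pmod1,\qquad\sum_r|\omega_r|=o(M).\]
Fix integers $\ell\ne0$ and $N\ge1$, and cut the block into runs of $N$ consecutive indices. By the formula for a geometric sum, the mean of $\exp(2\pi\mathrm i\ell\theta)$ over a run that starts at $r$ has modulus at most
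\[\frac1{N\dist(\ell\log_2(r/R_M),\mathbb Z)}+O_\ell\Big(\sum_{\text{run}}|\omega|+N^2/M\Big).\]
The second term averages to $o(1)$ over the runs. The distance in the first term is below $N^{-1/2}$ only for a fraction $O(N^{-1/2})+o(1)$ of the runs. The weight $1/r$ is asymptotically constant on each run. Letting $n\to\infty$ and then $N\to\infty$ shows that $\sum_r\exp(2\pi\mathrm i\ell\theta_r)/r=o(1)$ on the block. By Weyl's criterion, the $1/r$-weighted mean of $2^{-\theta_r}$ tends to $\int_0^12^{-\theta}d\theta=1/(2\ln2)$. So this block also contributes $o(n)$.
\end{proof}

\begin{lemma}[The errors can be aligned]\label{l:align}
For large $n$, some codeword has $\varepsilon_r\ge\frac12-\zeta$ and $R_r=(1-o(1))n_2$ for all $r\in\mathcal R$.
\end{lemma}
\begin{proof}
We use two classical bounds on $S=\sum_{0<u\le U}\exp(2\pi\mathrm i\varphi(u))$. If $\varphi'$ is monotone and $\dist(\varphi',\mathbb Z)\ge\mu$, then $S=O(1/\mu)$ \cite[Theorem~2.1]{GK}. If $\nu\ge2$, $K=2^{\nu-1}$ and $|\varphi^{(\nu)}|\asymp\mu$ on $[0,U]$, then \cite[Theorem~5.13]{Tit}
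\begin{equation}
S=O\big(U\mu^{1/(2K-2)}+U^{1-2/K}\mu^{-1/(2K-2)}\big).\label{eq:vdc}
\end{equation}

Emit the copies of $a_1$ one after another, with one exception. When their remaining count is $r\in\mathcal R$, first emit copies of $a_2$ until the unrounded share $\hat yr/t$ has fractional part in $[\frac12,\frac12+\zeta]$. Then $\varepsilon_r\ge\frac12-\zeta$. Put $Y=n/r$ and $U=\lfloor Y/\ln^2n\rfloor$. We show, for decreasing $r$, that the wait takes at most $2U+1$ steps. All waits together then use $O(n/\ln n)$ copies of $a_2$. This proves the lemma and keeps $t\ge n/3$ during the induction.

Over $2U+1$ emissions of $a_2$, the width shrinks by a factor $1-o(1)$, so the mantissa is rescaled at most once. Hence there are $U+1$ consecutive states with no rescaling. Let $\hat y$ and $t$ belong to the first of them. After $u\le U$ more steps, the mantissa is within $u/2$ of $\hat y\binom{t-u}r/\binom tr$. The unrounded share of $a_1$ is then $F(u)+O(U/Y)=F(u)+o(1)$, where
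\[F(u)=\frac{\hat yr}t\prod_{i=1}^{r-1}\frac{t-u-i}{t-i}.\]
For fixed $\nu$, differentiating the product gives $(-1)^\nu F^{(\nu)}\asymp\mu_\nu:=2^wY^{-\nu-1}$ on $[0,U]$.

Let $\nu$ be the least index with $\mu_\nu\le Y^{-1/2}$. Since $\mu_0\ge n^\zeta$, $Y\ge n^\zeta$ and $2^w\le n^C$, we have $1\le\nu\le C/\zeta+1$ and $\mu_\nu>Y^{-3/2}$. Take $\varphi=\ell F$ with a fixed integer $\ell\ne0$. If $\nu=1$, the first bound gives $S=O(Yn^{-\zeta})=o(U)$. If $\nu\ge2$, (\ref{eq:vdc}) gives $S=o(U)$, because $3/(4K-4)<2/K$. By Weyl's criterion the values $F(u)$ are asymptotically equidistributed modulo one, uniformly in $r$, $t$ and $\hat y$. So the wait ends in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:near}]
By Lemma~\ref{l:equi} and $\varepsilon_r\le\frac12$, the right side of (\ref{eq:sum}) is at most $(\frac1{4\ln2}+O(\zeta)+o(1))n_2\ln n$ for every codeword. For the codeword of Lemma~\ref{l:align}, Lemma~\ref{l:equi} shows that it is at least $(\frac1{4\ln2}-O(\zeta)-o(1))n_2\ln n$. Letting $\zeta\to0$ gives the first equality. The same expansion of the logarithm in (\ref{eq:old}) gives $\Delta k=2^{-w}(n_2\log_2n+O(n))$, and hence the second equality.
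\end{proof}

\section{Proof of Theorem~\ref{t:half}}\label{a:half}
Constants in $O(\cdot)$ depend only on $\beta$; note that $m\le1/\beta$.

\begin{proof}[Proof of part 1]
The widths define a distribution $Q(\vec c)=y(\vec c)$ on $\T$. Let $\rho_i$ be the value of $y/P$ after $i$ symbols. Under $P$ this is a martingale, because the intervals are partitioned. Let $\tau$ be the first time at which some $r_j<\beta t/2$, and let $\tau=n$ if there is no such time.

For $i<\tau$, (\ref{eq:stepnear}) gives $\rho_{i+1}=\rho_i(1+Z_i)$, where $Z_i\geq-1$ has conditional mean zero and $|Z_i|\le\sigma:=2^{1-w}/\beta$. Put $V=n\sigma^2$. From $(1+Z_i)^s\le e^{sZ_i}$ and Hoeffding's lemma \cite{Hoe} we get
\begin{equation}
\E_P\rho_\tau^s\le e^{s^2V/2}\quad\text{for }s>0.\label{eq:mom}
\end{equation}
An event $\mathcal E$ that is determined at time $\tau$ has $Q(\mathcal E)=\E_P[\rho_\tau1_{\mathcal E}]$. For $s\ge1$, (\ref{eq:mom}) with exponent $s+1\le2s$ therefore gives $Q(\ln\rho_\tau>a)\le e^{2s^2V-sa}$. Choose $x'=x+2$, $s=1+\sqrt{x'/V}$ and $a=2sV+x'/s$. Then
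\begin{equation}
Q\big(\ln\rho_\tau>2V+3\sqrt{Vx'}\big)\le e^{-x'}.\label{eq:tail}
\end{equation}

Under $P$, the last $t$ symbols are a sample without replacement. Hoeffding's inequality for such samples \cite{Hoe} gives $P(r_j<\beta t/2)\le e^{-\beta^2t/2}$. By the Cauchy--Schwarz inequality and (\ref{eq:mom}),
\begin{equation}
Q(n-\tau\ge t_0)\le\Big(e^{2V}m\sum_{t\ge t_0}e^{-\beta^2t/2}\Big)^{1/2}\le e^{-x'}\label{eq:stop}
\end{equation}
for an integer $t_0=O(V+x)$. If $n-\tau<t_0$, then by (\ref{eq:stepnear}) the steps after $\tau$ increase $\ln\rho$ by at most
\[m\int_0^{t_0}\ln\Big(1+\frac{2^{-w}t_0}r\Big)dr=mt_0\big(\ln(1+2^{-w})+2^{-w}\ln(1+2^w)\big)=O(V+w2^{-w}x).\]

Now $y(\vec c)=\rho_n/|\T|$. For large $C$, (\ref{eq:tail}) and (\ref{eq:stop}) thus show that the intervals longer than $2^{-k}$ have total length at most $2e^{-x'}$. Every bad input lies in such an interval, and an interval of length $y>2^{-k}$ contains at most $2^{k+1}y$ input points. So the fraction of bad inputs is at most $4e^{-x'}\le e^{-x}$.
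\end{proof}

\begin{proof}[Proof of part 2]
We use random shifts, as in \cite{Lau}. Let $k'$ be the largest input length that part 1 allows for $x=1$. Since $2^{-w}\sqrt n\le n4^{-w}+1$, we have $k'\ge\log_2|\T|-O(n4^{-w}+1)$. Put $\ell=\lceil\log_2(n\log_2m)\rceil$, $S=2^\ell$ and $k=k'-\ell$. Then $k$ satisfies the stated bound and $k\le S$. If $k\le0$ there is nothing to prove.

Let $\phi_i$ be the fraction of bad inputs among those that start with the $\ell$-bit word $i$. The mean of the $\phi_i$ is at most $1/e$. Draw the masks independently and uniformly. For fixed $\vec u$, all $S$ candidates are bad with probability $\prod_i\phi_i\le e^{-S}$, by the inequality of arithmetic and geometric means. So some $\vec u$ fails with probability at most $2^ke^{-S}\le(2/e)^S<1$, and suitable masks exist.
\end{proof}

\begin{proof}[Proof of (\ref{eq:halfconv})]
The number $b_1/\hat y-\frac12$ is either zero or larger than $2^{-w-2}$ in modulus. Hence $|b_1/\hat y-p_1|\ge2^{-w-3}$ at every step. Two distributions at total variation distance $z$ have Bhattacharyya coefficient at most $\sqrt{1-z^2}$, so $\sum_j\sqrt{p_jb_j/\hat y}\le\exp(-4^{-w}/128)$. Applying this at each of the $n$ steps gives
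\[\sum_{\vec c\in\T}\sqrt{y(\vec c)\,\vec p^{\vec\gamma}}\le\exp(-n4^{-w}/128).\]
Also $\vec p^{\vec\gamma}\ge1/((n+1)|\T|)$, since $\vec\gamma$ is the most likely of the $n+1$ compositions under $\vec p$.

An interval longer than $2^{1-k}$ contains $N\ge2$ input points, all of them bad, and its length is below $\frac32N2^{-k}$. Such intervals therefore have total length at most $\frac38$. The other intervals give $\sum_{\vec c}\sqrt{y(\vec c)}\ge\frac58\,2^{(k-1)/2}$. Combining these bounds and squaring yields $\frac{25}{128}2^k\le(n+1)|\T|\exp(-n4^{-w}/64)$, which implies (\ref{eq:halfconv}).
\end{proof}

\end{document}
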